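# Similarity search via approximate rank aggregation in sublinear and logarithmic time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In similarity search by rank aggregation, each of $m$ attributes ranks the $n$ objects of a database by how well they match a query, and the answer is the winner of the resulting election. The standard algorithms read sorted lists and make $\Omega(n)$ accesses in the worst case. We show that these elections can be indexed, provided that each ranking is single-peaked along its attribute and that an error of an $\epsilon$ fraction of the votes is allowed. No metric or data distribution is assumed, and $m$ is arbitrary.

We find an approximate median-rank winner, or a lottery that no object beats by more than $\epsilon$. With near-linear space, a query examines $\tilde O(n^{1-\Omega(\epsilon^2)})$ objects. With space about $mn^{1.1}$, it examines $\tilde O(n^{1-\Omega(\epsilon)})$. With space $n^{O(1/\epsilon^2)}$, it takes polylogarithmic time. In all three cases the exponent depends on $\epsilon$ as it does in optimal hashing for Hamming nearest neighbors, the special case of Boolean attributes.

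When the attributes rank by distance to a query value, $O(\epsilon^{-2}\log n)$ comparisons determine *all* pairwise margins and *all* rank distributions to within $\epsilon$. This number is optimal unless $\epsilon$ is polynomially small. The algorithms are randomized and succeed with high probability on each fixed query.

## 1. INTRODUCTION

Nearest neighbor search requires a metric, and many databases have none. There is no natural exchange rate between the price of an appliance and its width. Fagin, Kumar and Sivakumar [10] proposed to hold an election instead. Every attribute becomes a voter who orders the objects by closeness to the query, and the orders are aggregated. They hoped for a method that is more general than nearest neighbors, has the robustness of majority voting, and looks at only a small part of the data.

Their algorithm, MEDRANK, reads the voters' lists in parallel until one object has appeared in a majority of them. In the tradition of [9, 11], it is instance optimal among algorithms that use sorted and random accesses to the lists. This leaves two gaps.

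First, all algorithms in that class can be slow. With logarithmically many voters, they need $\Omega(n)$ accesses even for an approximate answer (Proposition 7). Approximate nearest neighbors, in contrast, can be found in sublinear time on every database [16, 18].

Second, the median was adopted in [10] as an affordable substitute for rules, such as Kemeny's, that respect pairwise majorities. The median can pass over an object that beats every other, and the nearest neighbor guarantee first claimed for it had to be corrected [1].

It is therefore natural to ask whether the generality of voting must be paid for with a linear scan. We show that it need not be, either for the median or for majority-based rules, if a small fraction of the votes may be miscounted.

### 1.1 Indexing an election

We allow any *single-peaked* voters. Each has a favorite value of its attribute and likes other values no better as they move away on either side. The query chooses the favorite value and how the two sides interleave, and it may create ties. This covers ranking by $|x_i-q_i|$ as in [10], preferences such as "cheaper is better," range conditions, and equality tests.

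We consider two kinds of answer.

* An *approximate median winner* appears in more than a $1/2-\epsilon$ fraction of the lists by the depth at which MEDRANK halts. The depth itself is not approximated.
* An *$\epsilon$-unbeaten lottery* is a distribution on objects against which no object has expected majority margin above $\epsilon$. For $\epsilon=0$ this is a maximal lottery [12], which always exists and selects the Condorcet winner whenever there is one.

Both can be found within the following bounds, which omit factors polynomial in $\log n$ and $1/\epsilon$ (Theorems 4 and 6).

| Space and pre-processing time | Query time |
|---|---|
| $mn$ | $m\,n^{1-\Omega(\epsilon^2)}$ |
| $mn^{1.1}$ | $m\,n^{1-\Omega(\epsilon)}$ |
| $n^{O(1/\epsilon^2)}$ | polylogarithmic |

**Adapting to the instance.** The first two indices do not depend on $\epsilon$. If there are no ties and MEDRANK halts at depth $\ell$, their query bounds for the median hold with $\ell$ in place of $n$. They also find a Condorcet winner *exactly*, provided that it beats all but $n^{1/4}$ objects by margin $\epsilon$. Its other victories may be by a single vote.

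**Determining the whole election.** For voters who rank by $|x_i-q_i|$, we build a decision tree of depth $O(\epsilon^{-2}\log n)$ whose nodes compare one coordinate of $q$ with a stored number. The leaf reached gives every pairwise margin and every object's rank distribution to within $\epsilon$. Any rule based on these statistics can thus be evaluated in advance on the estimates. The whole query uses about as many comparisons as MEDRANK needs to position its cursors in $\epsilon^{-2}$ lists.

### 1.2 Comparison with nearest neighbors

On Boolean data, the margin of $x$ over $y$ is the difference of their Hamming distances to the query, divided by $m$. An $\epsilon$-unbeaten lottery therefore yields a nearest neighbor up to expected additive error $\epsilon m$. For that problem, hashing gives query exponent $1-\Theta(\epsilon^2)$ with near-linear space and $1-\Theta(\epsilon)$ with space $n^{1.1}$. Fast queries take space $n^{\Theta(1/\epsilon^2)}$. These exponents are optimal in the list-of-points model [4], and the last is also optimal for a constant number of cell probes [2]. Our bounds show that all single-peaked elections can be handled at the same cost, up to the constants multiplying the powers of $\epsilon$.

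The obstacle is that a Boolean voter is described by one bit, whereas locating a numerical voter among the data takes $\log n$ bits. Sampling $O(\epsilon^{-2}\log n)$ voters and tabulating their behavior, in the manner of [17, 18], then takes space $n^{O(\epsilon^{-2}\log n)}$. Rounding each attribute to a few fixed quantiles also fails, since all the contenders may share a cell. We instead *interrupt each voter's binary search at a random time*, after two steps on average, and let the next search adapt to what remains unknown.

We know of no earlier worst-case sublinear bound for these problems with unrestricted $m$. The closest work is Chan's on k-d trees and range trees in dimension $O(\log n)$ [6], with successors [3, 13]. Those structures answer exact conjunctions of constraints. Har-Peled and Mahabadi [15] allow some coordinates to be ignored in a fixed norm, with multiplicative losses in the distance and in the number ignored. Short hash codes give linear-space metric search in [5].

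We borrow several tools: iterative reweighting [7, 8], unbiased estimation by random truncation [20], tests based on products of bets [21], coordinate sampling [16], the game-solving algorithm of [14], and sampling from exponential weights by retrieving the heaviest items [19].

### 1.3 Organization

Section 2 develops the interrupted search, builds the indices, and summarizes the algorithms. Section 3 proves two lower bounds. Section 4 discusses what remains open.

## 2. FRAMEWORK AND ALGORITHMS

### 2.1 Preliminaries

The database $D$ consists of $n$ points in $\mathbf R^m$. For each column $i$, a query specifies a peak $q_i$ and a function $f_i$ that is nonincreasing on $(-\infty,q_i]$ and nondecreasing on $[q_i,\infty)$. Voter $i$ *prefers* $x$ to $y$ if $f_i(x_i)<f_i(y_i)$. A *distance voter* has $f_i(t)=|t-q_i|$.

Comparing two values of $f_i$ takes unit time, as do arithmetic and random sampling. Throughout, $0<\epsilon<1$, and $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. "With high probability" means with probability $1-O(1/n)$, for a query chosen independently of the index.

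The *rank* of $x$ for voter $i$ is one plus the number of points that $i$ prefers to $x$. Let $F_x(\ell)$ be the fraction of voters who give $x$ rank at most $\ell$. For $\epsilon<\alpha<1$, put
$$\ell_\alpha=\min\{\ell: F_x(\ell)>\alpha\text{ for some }x\in D\}.$$
Without ties, this is the halting depth of MEDRANK with quantile parameter $\alpha$. The median is the case $\alpha=1/2$. A point $z$ is an *$\epsilon$-approximate $\alpha$-winner* if $F_z(\ell_\alpha)>\alpha-\epsilon$.

The *margin* $A(x,y)$ is the fraction of voters who prefer $x$ to $y$, minus the fraction who prefer $y$ to $x$. For a distribution $p$ on $D$, write $A(x,p)=\mathbf E_{z\sim p}A(x,z)$. We call $p$ an *$\epsilon$-unbeaten lottery* if $A(x,p)\le\epsilon$ for all $x\in D$.

A set $Z$ is *dominant* if $A(x,y)>0$ for all $x\in Z$ and $y\notin Z$. A Condorcet winner is a dominant singleton. A Kendall-optimal (Kemeny) aggregation is an ordering that maximizes the sum of $A(x,y)$ over pairs with $x$ ahead of $y$. Every dominant set is a prefix of it, since otherwise an adjacent swap would improve it.

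An *interval* is presented as $I=U\cap V$, where $U$ is upward closed, $V$ is downward closed, and both have unit-time membership tests. The set $I=\{t:f_i(t)<f_i(z_i)\}$ has this form, with $U=I\cup[q_i,\infty)$ and $V=I\cup(-\infty,q_i)$. The same holds with $\le$ in place of $<$.

A *score* assigns to each column $i$ a distribution $\mathcal I_i$ on intervals. Its value at $x$ is
$$s(x)=\Pr[x_i\in I],\qquad i\text{ uniform},\quad I\sim\mathcal I_i .$$
We need two examples.

* $F_x(\ell)$ is a score. Its $i$-th interval is $\{t:f_i(t)\le f_i(z_i)\}$, where $z$ is voter $i$'s $\ell$-th choice. We find $z$ in polylogarithmic time by searching the sorted column on both sides of $q_i$.
* $(1+A(x,p))/2$ is a score. Draw $z\sim p$, and use $\{t:f_i(t)<f_i(z_i)\}$ or $\{t:f_i(t)\le f_i(z_i)\}$ with equal probability.

In Section 2.3, $p$ will have support of size $\tilde O(1)$. For all scores used there, an interval can be drawn in time $\tilde O(1)$, and $s(x)$ can be computed in time $\tilde O(m)$.

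### 2.2 Interrupted binary search

Fix a column $i$ and an interval $I$. Let $h(x)=1$ if $x_i\in I$, and $h(x)=0$ otherwise. Consider a search that gradually classifies the points, and let $L(x)$ be the number of steps after which it has determined $h(x)$. The search is *balanced* for a distribution $\mu$ on the points if
$$\mu\{x:L(x)>j\}\le 2^{1-j}\quad\text{for all } j\ge0 .$$

We stop the search after $J$ steps, where $J$ is independent of the search and $\Pr[J\ge j]=(2/3)^j$ for $j\ge 0$. Thus $\mathbf E J=2$.

Given $0<\lambda\le1/10$, let $H$ be the largest integer with $(3/2)^H\le 1/(2\lambda)$. Then $(2/3)^H<3\lambda$. Put $K(x)=\min(L(x),H)$. For $\theta\in[0,1]$, define
$$W(x)=(3/2)^{K(x)}\,\mathbf 1[J\ge K(x)],\qquad 
h^+(x)=\begin{cases}h(x)&\text{if }L(x)\le H,\\ 1&\text{otherwise,}\end{cases}$$
$$B(x)=1-\lambda W(x)\bigl(h^+(x)-\theta\bigr).$$

The numbers $W(x)$, $W(x)h^+(x)$ and $B(x)$ are known when the search stops. If $L(x)\le\min(J,H)$, this is clear. Otherwise, either $J\ge H$, so that $K(x)=H$ and $h^+(x)=1$, or $J<H$, so that $W(x)=0$.

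The weight $W$ compensates for the interruption. The factor $B(x)$ measures evidence that the score of $x$ is below $\theta$.

**LEMMA 1.** *With expectations taken over $J$, every $x$ satisfies*

*(a) $\mathbf EW(x)=1$, $\;0\le W(x)\le 1/(2\lambda)$, and $0\le W(x)(h^+(x)-h(x))\le3\lambda W(x)^2$;*

*(b) $B(x)\ge1/2$ and $\mathbf EB(x)\le1-\lambda(h(x)-\theta)$.*

*If the search is balanced for $\mu$, and expectations are also taken over $x\sim\mu$, then*

*(c) $\mathbf EW^2\le5$;*

*(d) $\mathbf E[1/B]\le1+\lambda(\mathbf E h-\theta)+16\lambda^2$.*

PROOF. The first two claims in (a) follow from the definitions. If $W(h^+-h)\ne0$, then $W=(3/2)^H>1/(3\lambda)$, which gives the third. Part (b) follows from (a) and $h^+\ge h$.

For fixed $x$,
$$\mathbf EW(x)^2=(3/2)^{K(x)}=1+\tfrac12\sum_{j\ge0}(3/2)^j\,\mathbf 1[K(x)>j].$$
Averaging over $\mu$ gives at most $1+\sum_{j\ge0}(3/4)^j=5$, proving (c).

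For (d), let $v=\lambda W(h^+-\theta)$. Since $|v|\le1/2$, we have $1/(1-v)\le1+v+2v^2$. Balance gives $\mathbf E(h^+-h)\le2^{1-H}\le6\lambda$, so $\mathbf Ev\le\lambda(\mathbf Eh-\theta)+6\lambda^2$. By (c), $2\,\mathbf Ev^2\le10\lambda^2$. $\square$

The estimate for an individual point may have large variance. Part (b) nevertheless protects every point, while the variance is paid for only on average, in (c) and (d).

### 2.3 Aggregation in sublinear time

We describe two indices on a set $X\subseteq D$ of $N$ points. The *small index* takes space and construction time $N\,\mathrm{polylog}\,n$, and for it we put $\gamma=c\epsilon^2$. The *large index* takes $N^{1.1}\,\mathrm{polylog}\,n$, and for it we put $\gamma=c\epsilon$. Here $c>0$ is a small absolute constant, which may decrease from one statement to the next. Both indices hold pointers to the rows of $D$, and neither depends on $\epsilon$.

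If $N\le(\epsilon^{-1}\log n)^C$ for a large constant $C$, exhaustive computation meets all the time bounds below. We therefore assume that $N$ is larger.

#### 2.3.1 Finding the points of high score

**LEMMA 2.** *Let $s$ be a score, and suppose that at most $N^{0.45}$ points of $X$ have $s(x)>\theta-\epsilon$. Either index returns the set $\{x\in X:s(x)\ge\theta\}$ in time $\tilde O(mN^{1-\gamma})$, with probability at least $1-n^{-5}$.*

PROOF. We may assume $\theta\le1$. Duplicate some points once each, so that $N=2^b$. Then at most $2N^{0.45}\le\epsilon\sqrt N/2$ points have score above $\theta-\epsilon$.

For each index we give a trial that produces $O(N^{1-\gamma})$ candidates and includes any given point of score at least $\theta$ with probability at least $1/2$. We run $\lceil7\log_2n\rceil$ trials on independently built structures, compute the candidates' scores, and keep those that reach $\theta$. A union bound then proves the lemma.

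*The small index.* Let $k=\lfloor b/32\rfloor$. Choose independent uniform columns $i_1,\dots,i_k$ and independent copies $J_1,\dots,J_k$ of $J$. Begin with $X$ as a single block. In round $t$, sort every block on column $i_t$ and halve it $J_t$ times, stopping at singletons. Record the extreme values in this column of the block and of every piece along the way. The final pieces are the blocks of the next round.

Discard the structure if $\sum_tJ_t>b/2$. By Markov's inequality this has probability at most $1/8$. Otherwise there are at most $\sqrt N$ final blocks, and every block has at least $\sqrt N$ points.

At query time, draw $I_t=U_t\cap V_t$ from $\mathcal I_{i_t}$, independently for each $t$. Consider a piece of round $t$ with extreme values $a\le a'$. It lies inside $I_t$ if $a\in U_t$ and $a'\in V_t$. It lies outside if $a'\notin U_t$ or $a\notin V_t$. In every other case it straddles the boundary of $U_t$ or of $V_t$. Hence at most two pieces of a block are undecided after $j$ halvings, and singletons are always decided. The halvings are thus a search that is balanced for the uniform distribution on the block.

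Apply Section 2.2 to this search with $\lambda=\epsilon/64$, and call the resulting factors $B_t(x)$. The product $P_t(x)=B_1(x)\cdots B_t(x)$ is constant on each block formed in round $t$. All these products can be computed in time $\tilde O(\sqrt N)$. The candidates are the points of the final blocks with $P_k\le8$.

Suppose $s(x)\ge\theta$. Conditioned on earlier rounds, Lemma 1(b) gives $\mathbf EB_t(x)\le1-\lambda(s(x)-\theta)\le1$. So $\mathbf EP_k(x)\le1$, and $P_k(x)>8$ with probability at most $1/8$.

To count the candidates, let $x$ be uniform in $X$, and let $G_t$ be the event $J_1+\dots+J_t\le b/2$. Condition on the first $t-1$ rounds and on the block that then contains $x$. This fixes $P_{t-1}(x)$ and leaves $x$ uniform in its block. On $G_{t-1}$, the block has at least $\sqrt N$ points, so its average score is at most $\theta-\epsilon/2$. By Lemma 1(d), the conditional expectation of $1/B_t(x)$ is at most
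$$1-\lambda\epsilon/2+16\lambda^2=1-\epsilon^2/256 .$$
Since $G_t\subseteq G_{t-1}$, induction gives $\mathbf E[\mathbf 1_{G_k}/P_k(x)]\le e^{-k\epsilon^2/256}$. The expected number of candidates is therefore at most $8Ne^{-k\epsilon^2/256}=O(N^{1-\gamma})$.

Abandon the trial if the number exceeds eight times this bound. The three ways of failing have total probability at most $3/8$.

*The large index.* Let $k=\lfloor b/100\rfloor$. Build $2^k$ ordinary range trees, each on $k$ independent uniform columns. A node of a range tree has a vector of depths, one for each column used so far, with sum at most $b$. The number of such vectors is at most
$$k\binom{b+k}{k}\le k(101e)^{b/100}\le kN^{0.082}.$$
Nodes with the same vector hold disjoint sets, and a box query visits at most $4^k$ of them. Hence the total space is $O(N^{1.1})$, and querying all the trees costs $O(N^{0.2})$ plus the size of the output.

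At query time, draw an interval independently for each column of each tree, and replace it by $\mathbf R$ with probability $1/2$. A point $x$ lies in a given tree's box with probability $((1+s(x))/2)^k$. Put $\theta'=(1+\theta)/2$, and query the first $\lceil(\theta')^{-k}\rceil\le2^k$ trees.

A point of score at least $\theta$ is reported with probability at least $1-1/e$. The expected total output is at most
$$2N(1-\epsilon/2)^k+2^{k+1}N^{0.45}=O(N^{1-\gamma}).$$
Abandon the trial at eight times this bound. It succeeds with probability at least $1-1/e-1/8>1/2$. $\square$

Sampling supplies a threshold that meets the hypothesis of Lemma 2.

**LEMMA 3.** *For any score $s$, in time $\tilde O(mN^{1-\gamma})$ and with probability at least $1-2n^{-5}$, we can find a number $\theta$, a point of score $\theta-\epsilon$, and the set $S=\{x\in X:s(x)\ge\theta\}$, such that at least $N^{3/8}/2$ points have score at least $\theta-\epsilon$. In particular, we can maximize $s$ over $X$ to within $\epsilon$.*

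PROOF. Sample $\lceil N^{3/4}\rceil$ points independently. Take the $\lceil N^{1/8}\rceil$-th best, breaking ties in a fixed way, and call its score $\theta-\epsilon$. By Chernoff bounds, its position in $X$ lies between $N^{3/8}/2$ and $2N^{3/8}$, except with probability $e^{-\Omega(N^{1/8})}\le n^{-5}$. Now apply Lemma 2. If $S$ is nonempty, it contains a maximizer. Otherwise the sampled point is within $\epsilon$ of the maximum. $\square$

#### 2.3.2 From scores to winners

Call $x$ *$\epsilon$-strong* if $A(x,y)\ge\epsilon$ for all but at most $n^{1/4}$ points $y\in D$.

**THEOREM 4.** *A database of $n$ points in $\mathbf R^m$ can be indexed in time and space $mn\,\mathrm{polylog}\,n$, with $\gamma=c\epsilon^2$, or in time and space $mn^{1.1}\,\mathrm{polylog}\,n$, with $\gamma=c\epsilon$, so that the following holds. Given $\epsilon$ and any single-peaked voters, each of these can be found with high probability in time $\tilde O(mn^{1-\gamma})$:*

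*(a) An $\epsilon$-approximate $\alpha$-winner, for any given $\alpha\in(\epsilon,1)$. If no voter has ties, the time is $\tilde O(m\,\ell_\alpha^{1-\gamma})$.*

*(b) An $\epsilon$-unbeaten lottery, supported on $O(\epsilon^{-2}\log n)$ points.*

*(c) An ordered list of points that has, as a prefix, every dominant set whose members are all $\epsilon$-strong. In particular, an $\epsilon$-strong Condorcet winner comes first.*

PROOF. Index $D$ itself. Also sort each column, place a balanced binary tree over it, and index the set of points below every node. The indexed sets have total size $O(mn\log n)$.

The algorithms below call Lemma 2 adaptively, which is harmless because its correct answer is unique. In an ideal run where every call is answered correctly, the calls are independent of the index. A union bound over these $\tilde O(1)$ calls shows that the real run agrees with the ideal one with high probability.

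(a) To test a depth $\ell$, sample $\lceil5\epsilon^{-1}\ln n\rceil$ voters. For each of them, the points of rank at most $\ell$ form a run in the sorted column, which splits into $O(\log n)$ indexed sets. Maximize $F_x(\ell)$ to within $\epsilon$ over each of these sets by Lemma 3. The test *passes* if it finds $z$ with $F_z(\ell)>\alpha-\epsilon$.

If $\ell\ge\ell_\alpha$, some $x$ has $F_x(\ell)>\alpha>\epsilon$. It lies in one of the sampled runs with probability at least $1-n^{-5}$, and the test then passes.

Regard depth $0$ as failing. Doubling, capped at $n$, followed by bisection finds a passing depth $\ell$ for which $\ell-1$ fails. Thus $\ell\le\ell_\alpha$, and the point found at depth $\ell$ is a valid answer. No tested depth exceeds $2\ell_\alpha$. Without ties, every set searched therefore has at most $2\ell_\alpha$ points.

(b) We implement the algorithm of [14]. Let $T=\lceil6\epsilon^{-2}\ln n\rceil$. For $t=0,\dots,T-1$, draw $z_{t+1}$ with probability proportional to
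$$\phi_t(x)=\exp\Bigl(\epsilon\sum_{\tau\le t}A(x,z_\tau)\Bigr).$$
Output the empirical distribution $p$ of $z_1,\dots,z_T$.

Let $\Phi_t=\sum_x\phi_t(x)$. Given the past, the expectation of $\Phi_{t+1}/\Phi_t$ is $\mathbf Ee^{\epsilon A(x,z)}$, where $x$ and $z$ are independent draws from the same distribution. As $A$ is antisymmetric, this equals $\mathbf E\cosh(\epsilon A(x,z))\le e^{\epsilon^2/2}$. So $\Phi_T\le n^3e^{T\epsilon^2/2}$ with probability at least $1-n^{-2}$. In that case every $x$ satisfies
$$A(x,p)\le\frac{3\ln n}{\epsilon T}+\frac\epsilon2\le\epsilon .$$

It remains to draw each point in sublinear time. The first is uniform. For $t\ge1$, the weight $\phi_t(x)$ is proportional to $e^{\beta s(x)}$, where $s$ is the score associated with the empirical distribution of $z_1,\dots,z_t$, and $\beta=2\epsilon t\le14\epsilon^{-1}\ln n$. Apply Lemma 3 with accuracy $\epsilon'=\epsilon/112$, so that $e^{\beta\epsilon'}\le n^{1/8}$. Then repeatedly choose between two options:

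* With weight $\sum_{x\in S}e^{\beta s(x)}$, draw $x\in S$ proportionally to $e^{\beta s(x)}$ and accept it.
* With weight $ne^{\beta\theta}$, draw a uniform $x\in D$. Reject it if $s(x)\ge\theta$, and otherwise accept it with probability $e^{\beta(s(x)-\theta)}$.

An accepted point has exactly the required distribution. By Lemma 3,
$$\sum_{x\in D}e^{\beta s(x)}\ge\tfrac12n^{3/8}e^{\beta(\theta-\epsilon')}\ge\tfrac12n^{1/4}e^{\beta\theta}.$$
Each attempt therefore succeeds with probability at least $1/(1+2n^{3/4})$, and $O(n^{3/4}\log n)$ attempts suffice with probability $1-n^{-5}$.

(c) Draw a sample $Y$ of $\lceil n^{0.6}\rceil$ independent points. Run the algorithm of (b) on $Y$ alone, with accuracy $\epsilon/2$, computing all weights directly. With probability at least $1-n^{-2}$, we obtain the empirical distribution $p$ of $T'=O(\epsilon^{-2}\log n)$ points of $Y$, with $A(y,p)\le\epsilon/2$ for all $y\in Y$.

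There are at most $n^{T'}$ such distributions on $D$. Fix one for which more than $(T'+5)n^{0.4}\ln n$ points have $A(x,p)>\epsilon/2$. The sample misses all those points with probability at most $n^{-T'-5}$. By a union bound, except with probability $n^{-5}$, only $\tilde O(n^{0.4})$ points have $A(x,p)>\epsilon/2$ for the distribution we computed.

Lemma 2, with threshold $(1+\epsilon)/2$ and accuracy $\epsilon/4$, now lists every $x$ with $A(x,p)\ge\epsilon$. An $\epsilon$-strong point is listed whenever $Y$ avoids its exceptions, which happens with probability at least $1-2n^{-0.15}$. After $O(\log n)$ repetitions, with high probability we have a set $Q$ of size $\tilde O(n^{0.4})$ that contains all $\epsilon$-strong points.

Compute all margins within $Q$, in time $\tilde O(mn^{0.8})$, and sort $Q$ by the number of victories within $Q$. If $Z\subseteq Q$ is dominant, its members have at least $|Q|-|Z|$ victories and all other points have fewer. So $Z$ is a prefix. $\square$

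In (a) and (b), the factor $m$ can be removed if $\epsilon$ is known in advance. By Hoeffding's inequality, $O(\epsilon^{-2}\log n)$ random columns preserve all margins and all values $F_x(\ell)$ to within $\epsilon/4$. We index only those columns, and use accuracy $\epsilon/2$ and quantile $\alpha-\epsilon/4$.

### 2.4 Aggregation in logarithmic time

The small index balances each search within a block of the data. We now run one search for all the data, and rebalance it toward the points whose estimates have been least reliable.

**LEMMA 5.** *For $N\ge2$ points with $m$ linearly ordered columns, we can build in time $N^{O(1/\epsilon^2)}$ a random binary decision tree of depth $O(\epsilon^{-2}\log N)$ with the following property. A query consists of one interval $U_i\cap V_i$ per column, defining a score $s$. Each node asks whether a stored value lies in some $U_i$ or $V_i$. With probability at least $1-4N^{-3}$, the leaf reached holds estimates $\hat s$ with $|\hat s(x)-s(x)|\le\epsilon$ for all $x$.*

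PROOF. Let $\lambda=\epsilon/50$ and $k=\lceil4\lambda^{-2}\ln N\rceil$, so that $N^4\le e^{\lambda^2k}$. Choose independent uniform columns $i_1,\dots,i_k$ and independent copies $J_1,\dots,J_k$ of $J$. Start with weights $\phi_0(x)=1$.

In round $t$, let $\mu_t$ be proportional to $\phi_{t-1}$, and perform $J_t$ steps of the following search. For each of $U_{i_t}$ and $V_{i_t}$, consider the points whose membership in that set is still undetermined in this round, and ask about their $\mu_t$-weighted median value. Either answer classifies at least half of their weight. The search is therefore balanced for $\mu_t$.

With $h_t,h_t^+,W_t$ as in Section 2.2, set
$$\phi_t(x)=\phi_{t-1}(x)\bigl(1+\lambda^2W_t(x)^2\bigr),\qquad 
\hat s(x)=\frac1k\sum_{t=1}^kW_t(x)h_t^+(x).$$
All of these are determined by the answers received. So we can tabulate the procedure as a tree of depth at most $2\sum_tJ_t$. Since $\mathbf E(5/4)^J=2$,
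$$\Pr\Bigl[\sum_tJ_t>8k\Bigr]\le\bigl(2(4/5)^8\bigr)^k\le e^{-k}\le N^{-3}.$$
We declare failure in this event. Otherwise the depth and construction time are as stated.

Fix a query, and let $\Phi_t=\sum_x\phi_t(x)$. By Lemma 1(c), $\mathbf E\Phi_k\le N(1+5\lambda^2)^k$. With probability at least $1-N^{-3}$, therefore, $\Phi_k\le e^{6\lambda^2k}$. Since $\ln(1+u)\ge u/2$ on $[0,1]$, it follows that
$$\sum_tW_t(x)^2\le12k\qquad\text{for every }x. \tag{1}$$
Reweighting has turned the average bound of Lemma 1(c) into a bound for each point.

Now fix $x$ and $\sigma\in\{-1,1\}$, and put $v_t=\sigma\lambda W_t(x)h_t(x)$. Given the past, $v_t$ has mean $\sigma\lambda s(x)$. Since $e^{v-v^2}\le1+v$ for $|v|\le1/2$,
$$\mathbf E\exp\Bigl(\sum_t\bigl(v_t-v_t^2-\sigma\lambda s(x)\bigr)\Bigr)\le1 .$$
The exponent exceeds $\lambda^2k$ with probability at most $N^{-4}$. Take a union bound over $x$ and $\sigma$, and use (1). Except with further probability $2N^{-3}$,
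$$\Bigl|\frac1k\sum_tW_t(x)h_t(x)-s(x)\Bigr|\le13\lambda\qquad\text{for every }x.$$
By Lemma 1(a) and (1), replacing $h_t$ by $h_t^+$ changes the average by at most $36\lambda$. The total error is at most $49\lambda<\epsilon$. $\square$

**THEOREM 6.** *Given $\epsilon$, a database of $n$ points in $\mathbf R^m$ can be indexed in time and space $n^{O(1/\epsilon^2)}$ so that the following hold with high probability.*

*(a) For distance voters, $O(\epsilon^{-2}\log n)$ comparisons of coordinates of $q$ with stored numbers lead to a table that gives every $A(x,y)$ and every $F_x(\ell)$ to within $\epsilon$.*

*(b) For any single-peaked voters, a pointer to an $\epsilon$-unbeaten lottery is found in time $O(\epsilon^{-2}\log n)$.*

*(c) For any single-peaked voters and any $\alpha\in(\epsilon,1)$, an $\epsilon$-approximate $\alpha$-winner is found in time $\tilde O(1)$.*

PROOF. (a) The values $q_i$ for which voter $i$ prefers $x$ to $y$ form a half-line or the empty set. The values for which $x$ has rank at most $\ell$ form an interval, because the set of points closer than $x_i$ only grows as $q_i$ moves away from $x_i$. So we must estimate at most $2n^2$ quantities, each of which is the fraction of columns $i$ where $q_i$ lies in a known interval.

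Regard the ends of these intervals as cuts of the real line, placed just before a number, just after a number, or at infinity. An empty interval gets two equal cuts. The indicator of an interval is
$$\mathbf 1[q_i\text{ is past its left cut}]-\mathbf 1[q_i\text{ is past its right cut}].$$
For each quantity, create two artificial points, whose coordinates are its $m$ left cuts and its $m$ right cuts respectively. Cuts are linearly ordered, and those that $q_i$ has passed form a downward closed set. Testing membership in this set takes one comparison.

Apply Lemma 5 to these $\Theta(n^2)$ points with accuracy $\epsilon/4$. Each $F_x(\ell)$ is a signed sum of two scores, and each margin is a signed sum of four.

(b) Use the construction of Lemma 5 on $D$, with the same $\lambda$ and $k$, and with two changes.

* At each node that begins round $t$, draw and store a point $z_t\sim\mu_t$ and a fair coin. The interval of the round consists of the values that voter $i_t$ prefers to that of $z_t$, strictly or weakly according to the coin.
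* Update the weights by $\phi_t(x)=\phi_{t-1}(x)/B_t(x)$, with $\theta=1/2$.

The leaf stores $p=\frac1k\sum_t\mu_t$.

Given the past, $\mathbf Eh_t(x)=(1+A(x,\mu_t))/2$. By antisymmetry, the average of this over $x\sim\mu_t$ is $1/2$. Lemma 1(d) gives $\mathbf E\Phi_k\le n(1+16\lambda^2)^k$, so $\Phi_k\le e^{17\lambda^2k}$ with probability at least $1-n^{-3}$.

By Lemma 1(b), the conditional mean of $B_t(x)$ is at most $\exp(-\lambda A(x,\mu_t)/2)$. Therefore
$$\mathbf E\Bigl[\phi_k(x)^{-1}\exp\bigl(\lambda kA(x,p)/2\bigr)\Bigr]\le1 .$$
With probability at least $1-n^{-3}$, the quantity in brackets is at most $e^{\lambda^2k}$ for every $x$. Since $\phi_k(x)\le\Phi_k$, we obtain $\lambda kA(x,p)/2\le18\lambda^2k$. Hence $A(x,p)\le36\lambda<\epsilon$.

(c) Apply Lemma 5 to $D$ with accuracy $\epsilon/2$, and store at each leaf a maximizer of $\hat s$. Sort the $k$ sampled columns. With probability at least $1-4n^{-2}$, the tree is accurate for all $n$ scores $F_x(\ell)$, $1\le\ell\le n$.

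Let depth $\ell$ pass if the largest estimate exceeds $\alpha-\epsilon/2$. Every $\ell\ge\ell_\alpha$ passes, and every passing depth supplies a point $z$ with $F_z(\ell)>\alpha-\epsilon$. Bisect on $\ell$ as in Theorem 4(a). Only the intervals of the sampled columns need to be computed. $\square$

Part (a) applies to any rule that is a function of the margins and rank distributions, since we can store its output on the estimates at each leaf. For example, we can store an ordering that is Kendall-optimal for the estimated margins. It has, as a prefix, every set that beats the remaining points by margins greater than $\epsilon$. The cost of evaluating the rule, which may be exponential for Kemeny's, is added to the pre-processing and does not affect the query time.

### 2.5 Summary of algorithms

Two procedures use the interrupted search. We outline them without boundary cases.

**Algorithm BLOCKSCAN** (one trial of the small index)

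*Pre-processing.* For $\Theta(\log n)$ rounds, choose a random column and a random $J$. Sort each current block on that column and halve it $J$ times.

*Query-processing.* Draw an interval for each round. Multiply the factors $B$ along the path to each final block. Scan the blocks whose product is at most $8$.

**Algorithm VOTETREE** (Lemma 5)

*Pre-processing.* For $\Theta(\epsilon^{-2}\log n)$ rounds, choose a random column and a random $J$. Extend each leaf by $J$ steps of weighted binary search in that column. At each new leaf, multiply every point's weight by $1+\lambda^2W^2$. Store the estimates, or the desired answer, at the final leaves.

*Query-processing.* Answer the questions along one path and return a pointer to the leaf.

## 3. LOWER BOUNDS

We first show that the slack $\epsilon$ does not by itself make list algorithms fast. In the model of [10, 11], a sorted access reveals the next entry of a list, and a random access reveals the rank of a named object in a list.

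**PROPOSITION 7.** *Let $\epsilon\le1/10$, and let $m\ge C\log n$ for a large constant $C$. A randomized algorithm that uses only sorted and random accesses needs $\Omega(n)$ of them, in the worst case, to find an $\epsilon$-approximate $\frac12$-winner with probability $2/3$.*

PROOF. Choose $x^*$ uniformly. In every list, put it at position $\lceil n/3\rceil$ and order the other objects at random, independently across lists. Distance voters produce these lists if we use the ranks as coordinates and take $q=0$. By Hoeffding's inequality, with high probability every other object has $F_x(\lceil n/3\rceil)\le0.4$. Then $x^*$ is the only valid answer.

Within $n/10$ accesses, no sorted access reaches $x^*$. Until it is found, all untouched objects are equally likely to be $x^*$. The algorithm therefore finds or guesses it with probability at most $(n/10+1)/(0.9n)$, which is below $1/4$ for large $n$. $\square$

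Next we show that the depth and size in Theorem 6(a) are optimal, even when arbitrary yes-or-no questions about the query are allowed. This is an elementary counterpart of the bound in [2].

**PROPOSITION 8.** *Let $n$ be large and even, and let $n^{-1/10}\le\epsilon\le1/5$. There is a Boolean database of $n$ points with the following property. Any randomized binary decision tree that, for each $q$, gives all margins of the distance voters to within $\epsilon$ with probability at least $1/2$ has worst-case size $n^{\Omega(1/\epsilon^2)}$ and depth $\Omega(\epsilon^{-2}\log n)$.*

PROOF. Let $m=\lfloor\ln n/(50\epsilon^2)\rfloor$. Take $n/2$ independent uniform points of $\{-1,1\}^m$, together with their negatives. For $q\in\{-1,1\}^m$ we have $A(x,-x)=\langle q,x\rangle/m$.

Let $q$ and $q'$ differ in $r\ge m/4$ coordinates. For random $x$, their values of $A(x,-x)$ differ by $2\Sigma/m$, where $\Sigma$ is a sum of $r$ random signs. Since $\epsilon r\ge2$, some attainable value $u$ of $\Sigma$ lies in $(4\epsilon r,5\epsilon r]$. The entropy bound for binomial coefficients gives
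$$\Pr[\Sigma=u]\ge\frac{e^{-u^2/r}}{r+1}\ge\frac{n^{-1/2}}{m+1}.$$
When $\Sigma=u$, the two margins differ by more than $2\epsilon$. The probability that no sampled point separates $q$ and $q'$ in this way is at most $\exp(-\sqrt n/(2m+2))<4^{-m}$. Hence some database separates all such pairs.

For this database, the queries on which one leaf is accurate have Hamming diameter below $m/4$, so there are at most $2^{0.82m}$ of them. By averaging, some fixed tree is accurate on half of all Boolean queries. It has at least $2^{0.18m-1}$ leaves, and both bounds follow. $\square$

## 4. CONCLUSIONS

For single-peaked voters, and with an $\epsilon$ fraction of the votes as slack, similarity search by rank aggregation has worst-case guarantees of the same form as hashing for nearest neighbors. This holds with near-linear, subquadratic and polynomial space. Efficiency also does not force the choice of the median, since approximate maximal lotteries can be found within the same bounds in $n$.

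The results are asymptotic. Our constants are poor, and we report no experiments. Three questions remain open.

* The small index is built by sorting alone, but a query visits polynomially many blocks. MEDRANK needs only one starting position per list. Can near-linear space and sublinear time be combined with polylogarithmically many random accesses?
* We give all voters equal weight. What can be done when the query assigns arbitrary weights?
* Can the top of a Kendall-optimal aggregation be usefully approximated in near-linear space and sublinear time when no small dominant set exists?
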